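# The Deterministic Complexity of Linkage Discovery over High-cardinality Alphabets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be an unknown real function of $L$ variables over an alphabet of $M$ symbols, promised to be a sum of at most $m$ subfunctions of at most $k$ variables each. For fixed $k$, every $M\ge2$ and every $2\le m\le\binom Lk$, we prove that the number of exact evaluations a deterministic algorithm needs to find the linkage hypergraph is

$$\Theta_k\!\left(mM^k\left(1+\frac{\ln L}{\ln\binom{m+M}{m}}\right)\right).$$

The upper bound is attained by a fixed list of strings, which determines all Fourier coefficients. The lower bound holds even for adaptive algorithms that only have to detect an interaction of order $k$. Unknown linkage therefore costs only a constant factor more than known linkage exactly when $L$ is polynomial in $\binom{m+M}{m}$. Allowing $t$ false answers adds $tM^k$ to the formula.

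The list is obtained by random sampling and is not explicit. Given the list and true answers, an adaptive polynomial-time algorithm attains the optimal order whenever $\ln m\le M^{k-1}$.

**General Terms:** Algorithms, Theory

**Keywords:** epistasis, linkage detection, probe, Fourier transform, query complexity

## 1. BACKGROUND AND MOTIVATION

An optimizer that knows which variables of a fitness function interact can exploit that structure. Linkage discovery asks how many evaluations this knowledge costs. Suppose $f$ is a sum of $m$ subfunctions of order $k$ over $M$ symbols. If their variables are known, about $mM^k$ evaluations determine $f$. The question is how much more must be spent when the variables are hidden among $L$ positions.

For binary strings the answer is known. Munetomo and Goldberg [14] detected linkage by perturbation, Kargupta and Park [13] computed the Walsh coefficients of bounded functions, and Heckendorn and Wright [11] developed the theory of probes. Choi, Jung and Moon [5] proved a lower bound for linkage discovery, and Choi, Jung and Kim [4] gave an adaptive randomized algorithm with $O(m\ln L)$ evaluations. Bshouty and Mazzawi [2] then showed that a fixed list of $O(m\ln L/\ln m)$ strings suffices for constant $k$, which is optimal.

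Zhou, Sun and Heckendorn [19] carried probes over to $M$ symbols; see also [18]. Their deterministic algorithm uses $M^k\binom Lk$ evaluations. For stochastic detection of order-$j$ linkage with $m=O(L)$ they state the bound $O(M^kL^j\ln L)$. They leave the scalability of linkage detection over non-binary alphabets as an open problem. In related work, DeVore, Petrova and Wojtaszczyk [6] treat a single subfunction with $O_k(M^k\ln L)$ grid points. Randomized methods exist for sparse additive models under regularity assumptions [17] and for $M$-ary functions with random sparse spectra [8]. We know of no earlier matching deterministic bounds when both $m$ and $M$ vary.

This paper determines the deterministic complexity for all $L$, $M$ and $2\le m\le\binom Lk$, up to a factor depending only on $k$ (Theorem 9). The formula in the abstract has two regimes.

| Range | Order of the number of evaluations |
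|---|---|
| $m\le M$ | $mM^k+M^k\ln L/\ln(1+M/m)$ |
| $m\ge M$ | $mM^k+mM^{k-1}\ln L/\ln(1+m/M)$ |

The natural guess, $M^k$ times the binary cost, is therefore wrong. For long strings it is too large by a factor of $\min(m,M)$, up to logarithms. For example, when $m=M$, strings of length $2^M$ can be handled within a constant factor of the cost of tabulating the subfunctions.

Section 2 fixes notation, and Section 3 bounds the probability that a random sum of roots of unity vanishes. Section 4 introduces probes that move whole blocks of variables. Section 5, the core of the paper, shows that one choice of backgrounds serves all functions. Sections 6 and 7 give the matching bounds, and Section 8 gives the polynomial-time algorithm.

## 2. NOTATIONS

1. Write $[n]=\{1,\dots,n\}$ and $\widetilde M=\{0,\dots,M-1\}$. Throughout, $k\ge1$, $M\ge2$ and $2\le m\le\binom Lk$. All constants, including those in $O$, $\Omega$ and $\Theta$, depend only on $k$.

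2. $\mathcal F_m$ is the class of functions $f:\widetilde M^L\to\mathbb R$ that are sums of at most $m$ subfunctions, each depending on at most $k$ positions. A nonempty set $S\subseteq[L]$ is a **hyperedge** of $f$ if some nonzero Fourier coefficient of $f$ on $\mathbb Z_M^L$ has an index that is nonzero throughout $S$. The hyperedges form the **linkage hypergraph**. A **needle** is the indicator of one assignment to $k$ positions. Those positions form a hyperedge of the needle.

3. Let $x^U$ agree with $x$ on $U$ and be zero elsewhere. The **terms** of $f$ are
$$f_S(x)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}f(x^U).$$
By inclusion–exclusion, $f=\sum_Sf_S$. The term $f_S$ depends only on the positions in $S$ and vanishes when one of them holds $0$. It is identically zero unless $S$ lies within the variables of a subfunction. The **order** of $f\neq0$ is the largest $|S|$ with $f_S\ne0$. This is the least $j$ for which $f$ is a sum of functions of $j$ variables. For nonconstant $f$ it is therefore also the largest size of a hyperedge.

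4. Put $H(a,b)=\ln\binom{a+b}{a}$. This function is symmetric, increasing and concave in each integer argument, and $H(0,b)=0$. For $a,b\ge1$ we have $H(a,b)\ge\ln(a+b)$ and
$$a\ln(1+b/a)\le H(a,b)\le a\ln\big(e(1+b/a)\big).\tag{1}$$
If $a\le b$, the right side is at most three times the left. Concavity gives
$$H(d,b)\ge (d/n)H(n,b)\qquad(0\le d\le n).\tag{2}$$

5. An algorithm submits strings and receives real numbers. At most $t$ answers are false, and the others are exact. The usual model is $t=0$. Define
$$\Psi_t=M^k\left(t+m+\frac{m\ln L}{H(m,M)}\right).$$

## 3. FOURIER ANALYSIS OF RANDOM ROOT SUMS

The binomial coefficient enters because, for prime $p$, a sum of $d$ roots of unity of order dividing $p$ determines how often each root was used. We need a version with arbitrary coefficients. The proof uses the Fourier approach to Littlewood–Offord inequalities, as in Halász [10].

**THEOREM 1. (Root Sum Anticoncentration)** *Let $p$ be prime, let $c_1,\dots,c_d$ be nonzero complex numbers, and let $\xi_1,\dots,\xi_d$ be independent uniform $p$-th roots of unity. Then*
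$$\Pr\Big[\sum_ic_i\xi_i=0\Big]\le e^{-H(d,p)/72}.$$

PROOF. The cases $d=0,1$ are trivial. Let $g=\lfloor d/2\rfloor\ge1$. The possible values of the $c_i\xi_i$ generate an additive group isomorphic to some $\mathbb Z^N$. Let $\varphi_i$ be the characteristic function of $c_i\xi_i$ on the dual torus. Fourier inversion, the bound $|\varphi_i|\le1$ and Hölder's inequality give
$$\Pr\Big[\sum_ic_i\xi_i=0\Big]\le\int\prod_{i=1}^{2g}|\varphi_i|\le\max_i\int|\varphi_i|^{2g}.$$

After cancelling $c_i$, the last integral is the probability that two independent sums of $g$ uniform roots are equal. Every rational linear relation among the $p$-th roots of unity has all its coefficients equal. Hence the two sums are equal only if they use each root equally often. The integral is therefore at most $\theta(g)$, the largest point probability of the multinomial distribution with $g$ trials and $p$ equally likely outcomes.

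We have $\theta(1)=1/p$. For $2\le g\le p$,
$$\theta(g)\le g!/p^g\le\big(3g/(4p)\big)^g.$$
In both cases $\theta(g)\le(1+p/g)^{-g/3}$.

For $g>p$, put $a=\lfloor g/p\rfloor$. Since $\theta$ is nonincreasing, Stirling's bounds give
$$\theta(g)\le\frac{(ap)!}{(a!)^pp^{ap}}\le\frac{e\sqrt{ap}}{(2\pi a)^{p/2}}\le(2a)^{-(p-1)/2}\le(1+g/p)^{-p/8}.$$

By (1), $\theta(g)\le e^{-H(g,p)/24}$ in all cases. Finally $g\ge d/3$, so (2) completes the proof. □

## 4. BLOCK PROBES

A probe in [19] varies a few positions against a fixed background and takes one Fourier coefficient of the result. We instead color the positions with $k$ colors, as in color-coding [1], and shift all positions of one color together. The background then contributes a phase to each interaction, as it does in sparse Fourier transforms [8].

We also split the alphabet into $q$ pages and shift only within a page. Pages are needed when $m$ is much smaller than $M$. For $m\ge M$ we will take $q=1$.

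### 4.1 Layouts

A **layout** is a finite family of rows. Row $r$ gives each position $i\in[L]$ a **color** $\kappa_r(i)\in[k]$ and a **page** $a_r(i)\in[q]$.

For $J\subseteq[k]$, a **$J$-tuple** is an injective map $e:J\to[L]$. A **cell** over $e$ is a pair $(e,a)$ with $a\in[q]^J$. It is **active** in row $r$ if position $e(c)$ has color $c$ and page $a_c$ for every $c\in J$. Two different cells over one tuple are never active in the same row. A layout is **$T$-full** if every cell is active in at least $T$ rows.

The next theorem is the standard combination of hashing with Bush's orthogonal arrays [3]. Put $A=2(16k^2)^k$.

**THEOREM 2. (Layout Existence)** *Let $T\ge(k+2)\ln L/\ln(2q)$ be an integer. One can sample a layout with at most $ATq^k$ rows that is $T$-full with probability at least $3/4$.*

PROOF. Choose a prime $\ell$ between $8k^2q$ and $16k^2q$ and a surjection $\pi:\mathbb F_\ell\to[k]\times[q]$. Draw $2T$ independent uniform maps $\alpha:[L]\to\mathbb F_\ell$. For each map and each polynomial $g$ over $\mathbb F_\ell$ of degree less than $k$, include the row $i\mapsto\pi(g(\alpha(i)))$. There are $2T\ell^k\le ATq^k$ rows.

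If $\alpha$ is injective on a set of $k$ positions, interpolation shows that every cell within that set is active in a row belonging to $\alpha$. A map fails to be injective there with probability at most $k^2/\ell$. So at least $T$ maps fail with probability at most $4^T(k^2/\ell)^T\le(2q)^{-T}$. Summing over at most $L^k$ sets gives at most $L^{-2}\le1/4$. □

### 4.2 Properties of Block Probes

Let $p$ be a prime with $q(p-1)\ge M$, and let $\zeta=e^{2\pi\sqrt{-1}/p}$. Fix a surjection
$$\phi:[q]\times\mathbb Z_p\to\widetilde M\quad\text{with }\phi(a,0)=0\text{ for every }a.$$
Give each row a **background** $z_r\in\mathbb Z_p^L$. For $0\le j\le k$ and $y\in\mathbb Z_p^j$, define the string
$$x(r,j,y)_i=\begin{cases}\phi\big(a_r(i),\,y_{\kappa_r(i)}+z_{r,i}\big)&\text{if }\kappa_r(i)\le j,\\0&\text{otherwise.}\end{cases}\tag{3}$$
For a **mask** $b\in\{1,\dots,p-1\}^k$, the **block probe** is
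$$P_r(f,j,b)=p^{-j}\sum_{y\in\mathbb Z_p^j}\zeta^{-(b_1y_1+\dots+b_jy_j)}f(x(r,j,y)).$$

For a set $E$ of $J$-tuples, let $W_E$ be the space of complex vectors indexed by the cells over tuples in $E$. If $E'\subseteq E$, we regard $W_{E'}$ as a coordinate subspace of $W_E$. Given $p$-th roots of unity $\xi_{r,i}$, define the linear functionals
$$\Lambda_r(w)=\sum_{(e,a)\text{ active in }r}w(e,a)\prod_{c\in J}\xi_{r,e(c)}.\tag{4}$$
Put $\mu=2\,k!\,m$.

**THEOREM 3. (Block Probe Expansion)** *Let $f\in\mathcal F_{2m}$ have order $j\ge1$. There are a mask $b$, a set $E$ of at most $\mu$ $[j]$-tuples, and a nonzero $w\in W_E$ such that $P_r(f,j,b)=\Lambda_r(w)$ for every row $r$, where*
$$\xi_{r,i}=\zeta^{\,b_{\kappa_r(i)}z_{r,i}}.\tag{5}$$

PROOF. Let $E$ consist of all orderings of the sets $S$ with $|S|=j$ and $f_S\ne0$. Then $|E|\le2m\binom kjj!\le\mu$. For a cell $(e,a)$ on such a set $S$, let $g_{e,a}(y)$ be the value of $f_S$ when position $e(c)$ holds $\phi(a_c,y_c)$ for each $c\le j$. Put
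$$w(e,a)=p^{-j}\sum_y\zeta^{-(b_1y_1+\dots+b_jy_j)}g_{e,a}(y).$$

Consider the contribution of a nonzero term $f_S$ to the probe. It is zero if $S$ contains a position of color greater than $j$. It is also zero if $S$ misses a color $c\le j$, because the term then ignores $y_c$ while $b_c\neq0$. Since $|S|\le j$, the remaining sets have exactly one position of each color in $[j]$, so they correspond to the active cells. Translating $y$ by the background gives (4) with the phases (5).

It remains to choose $b$. Since $\phi$ is onto, some $g=g_{e,a}$ is nonzero. Suppose all its Fourier coefficients with $j$ nonzero indices vanished. Then $g$ would be a sum of functions that each ignore a coordinate, and so $\sum_{U\subseteq[j]}(-1)^{j-|U|}g(y^U)=0$. But this sum equals $g(y)$, because $g$ vanishes whenever a coordinate is zero. This contradiction shows that some mask gives $w\ne0$. □

## 5. NONZERO PROBES FOR ALL FUNCTIONS AT ONCE

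Fix a $T$-full layout with at most $ATq^k$ rows, and let the $\xi_{r,i}$ be independent uniform $p$-th roots of unity. We show that no nonzero vector on at most $\mu$ tuples is annihilated by almost all the $\Lambda_r$.

Two familiar tools are a union bound with a Littlewood–Offord inequality, as in [2], and the determination of a kernel by a few rows, as in the study of random matrices [12]. Each meets an obstacle here.

First, a form such as $(\xi_1-\xi_2)(\xi_3+\dots+\xi_n)$ vanishes with probability at least $1/p$, however many positions it involves. This is too large for a union bound over the positions. We avoid it by induction on the order.

Second, the rows that determine a kernel may include all the rows in which most positions matter, leaving no randomness for those positions. To avoid this we prove a statement about subspaces and find two disjoint sets of determining rows.

### 5.1 Witnesses

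A **context** for a set $E$ of $J$-tuples is a cell $u$, possibly empty, whose colors lie outside $J$ and whose positions are not used by $E$. Let $R_u$ be the set of rows in which $u$ is active. For a subspace $K\subseteq W_E$, put
$$X_u(K)=\{r\in R_u:\Lambda_r\text{ is not identically zero on }K\}.$$
Let $T_j=T/4^j$, and assume $T_k\ge2\mu$.

**Property $\mathcal P_j$.** For every $J$ of size $j$, every set $E$ of between $1$ and $\mu$ $J$-tuples, every context $u$ for $E$, and every nonzero subspace $K\subseteq W_E$,
$$|X_u(K)|\ge T_j\max\{1,\dim K/|E|\}.$$

Property $\mathcal P_0$ always holds. In that case $W_E=\mathbb C$, each $\Lambda_r$ is the identity, and $|R_u|\ge T$.

For $c\in J$, let $\partial_{c,i,a}w$ be the restriction of $w$ to the cells that use position $i$ and page $a$ in color $c$, with color $c$ then deleted. It is a vector on $(J\setminus\{c\})$-tuples, and
$$\Lambda_r(w)=\sum_{i:\,\kappa_r(i)=c}\xi_{r,i}\,\Lambda_r\big(\partial_{c,i,a_r(i)}w\big).\tag{6}$$
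For a given color $c$, let $d_r(K)$ count the positions $i$ whose coefficient in (6) is not identically zero on $K$.

A **witness** consists of the following data, none of which involves $\xi$:

- a nonempty $J$, a set $E$ of between $1$ and $\mu$ $J$-tuples, and a context $u$;
- a color $c\in J$ in which $E$ uses the most positions, say $n$;
- a nonempty set $S$ of cells over $E$, where $h$ denotes the largest number over one tuple;
- sets $X,B\subseteq R_u$ with $|X|\le Th/2$ and $|B|\le Th/4$.

Let $K^*$ be the space of vectors supported in $S$ and annihilated by all $\Lambda_r$ with $r\in B$. Let $Y=R_u\setminus(X\cup B)$. The witness is **realized** if

(a) every cell of $S$ is in the support of some vector of $K^*$;

(b) $\Lambda_r$ vanishes on $K^*$ for every $r\in Y$;

(c) $\sum_{r\in Y}d_r(K^*)\ge nT_k$.

We use Edmonds' base packing theorem [7] in the following form. A finite family $V$ of vectors contains two disjoint bases of its span if
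$$|Z|\ge2\big(\operatorname{rank}V-\operatorname{rank}(V\setminus Z)\big)\quad\text{for every }Z\subseteq V.$$

**THEOREM 4. (Witness Extraction)** *If $1\le j\le k$, $\mathcal P_{j-1}$ holds and $\mathcal P_j$ fails, then some witness is realized.*

PROOF. Let $J,E,u,K$ violate $\mathcal P_j$.

*Step 1: two determining sets.* Among the subspaces of $W_E$ containing $K$, choose $K_0$ to maximize $2\dim K_0-|X_u(K_0)|$. Put $X=X_u(K_0)$ and $V=R_u\setminus X$.

For $Z\subseteq V$, let $K_Z$ be the common kernel in $W_E$ of the rows in $V\setminus Z$. It contains $K_0$, and $X_u(K_Z)\subseteq X\cup Z$. Maximality gives
$$2(\dim K_Z-\dim K_0)\le|Z|.$$
Taking $Z=\emptyset$ shows that the common kernel of $V$ is $K_0$. The inequality for general $Z$ is then Edmonds' condition. So there are disjoint $B_1,B_2\subseteq V$, each with common kernel $K_0$.

*Step 2: a densest set of tuples.* Choose a nonempty $E'\subseteq E$ to maximize
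$$\delta=\dim(K_0\cap W_{E'})/|E'|.$$
Put $K_1=K_0\cap W_{E'}$ and $\Delta=\max(1,\delta)$. Since $E$ itself is a candidate, $\dim K\le\dim K_0\le\delta|E|$. Comparing $K_0$ with $K$ in Step 1 gives
$$|X|\le|X_u(K)|+2\dim K_0\le T_j\Delta+2\mu\delta\le2T_j\Delta.\tag{7}$$

*Step 3: every position matters in many rows.* Let $c$ be a color in which $E'$ uses the most positions, say $n$. Fix one of these positions $i$, and let $E'_i=\{e\in E':e(c)=i\}$.

On $K_1$, the map $w\mapsto(\partial_{c,i,a}w)_{a\in[q]}$ has kernel $K_0\cap W_{E'\setminus E'_i}$. By the choice of $E'$, this kernel has dimension at most $\delta(|E'|-|E'_i|)$. Therefore
$$\sum_a\dim\partial_{c,i,a}K_1\ge\delta|E'_i|>0.$$

Apply $\mathcal P_{j-1}$ to each nonzero space in this sum. Its tuples are those of $E'_i$ with color $c$ deleted. Its context is $u$ extended by position $i$ with color $c$ and page $a$. Different pages give disjoint sets of rows, so $i$ is counted by $d_r(K_1)$ in at least $T_{j-1}\Delta=4T_j\Delta$ rows of $R_u$. By (7), at least $2T_j$ of these rows lie in $V$.

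Thus $\sum_{r\in V}d_r(K_1)\ge2nT_j$. One of the disjoint sets $B_1,B_2$, say $B_1$, carries at most half of this sum. Hence
$$\sum_{r\in V\setminus B_1}d_r(K_1)\ge nT_j\ge nT_k.\tag{8}$$

*Step 4: the witness.* Let $S$ be the union of the supports of the vectors in $K_1$, and let $h$ be its largest number of cells over one tuple. Then $h\ge\Delta$, because $h|E'|\ge|S|\ge\dim K_1$. So (7) gives $|X|\le Th/2$.

Among vectors supported in $S$, the common kernel of $B_1$ is $K_1$. Choose $B\subseteq B_1$ with the same property and with $|B|\le|S|\le\mu h\le Th/4$.

The data $J,E',u,c,S,X,B$ form a witness with $K^*=K_1$. Conditions (a) and (b) hold by construction, and (c) follows from (8). □

### 5.2 Probability of a Witness

**THEOREM 5. (Witness Probability)** *A fixed witness with parameters $n,h$ is realized with probability at most*
$$\min\Big\{(k/p)^{Th/4},\ e^{-T_kH(n,p)/72}\Big\}.$$

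PROOF. Condition on the roots in the rows of $B$. This fixes $K^*$, and we may assume (a). The rows of $Y$ remain independent.

For the first bound we may assume $p>k$. Take $h$ cells of $S$ over one tuple. Each forms a cell together with $u$, so each is active in at least $T$ rows of $R_u$. These sets of rows are disjoint. After removing $X$ and $B$, at least $Th/4$ rows of $Y$ have an active cell of $S$.

For such a row, choose $w\in K^*$ that is nonzero on that cell. Different active cells give different monomials in (4), so $\Lambda_r(w)$ is a nonzero polynomial of degree at most $k$ in the roots of row $r$. By the Schwartz–Zippel lemma [16], it vanishes with probability at most $k/p$. This proves the first bound.

For the second bound, condition also on all $\xi_{r,i}$ with $\kappa_r(i)\ne c$. This fixes the coefficients in (6) and the numbers $d_r=d_r(K^*)\le n$. We may assume (c).

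A complex vector space is not a finite union of proper subspaces. So for each $r\in Y$ some $w\in K^*$ makes all $d_r$ coefficients nonzero. By Theorem 1 and (2), condition (b) has probability at most
$$\exp\Big(-\frac1{72}\sum_{r\in Y}H(d_r,p)\Big)\le\exp\Big(-\frac{H(n,p)}{72n}\sum_{r\in Y}d_r\Big)\le e^{-T_kH(n,p)/72}.\qquad\square$$

**THEOREM 6. (Simultaneous Nonzero Probes)** *There are constants $C_1\ge2$ and $C_2$ such that, if*
$$p\ge C_1q^{24k}\quad\text{and}\quad T\ge C_2\,\mu\Big(1+\frac{\ln L}{H(\mu,p)}\Big),$$
*then $\mathcal P_0,\dots,\mathcal P_k$ all hold with probability at least $1-p^{-k}/4$.*

PROOF. Take $C_2\ge2\cdot4^k$, so that $T_k\ge2\mu$. By Theorem 4 it suffices to bound the probability that some witness is realized. Fix $n\le\mu$ and $h$. The geometric mean of the two bounds in Theorem 5 is
$$(k/p)^{Th/8}\cdot e^{-T_kH(n,p)/144}.\tag{9}$$

The first factor pays for $S,X,B$. Given the other data, there are at most $(q^k+1)^{\mu h}\le(2q^k)^{Th}$ choices of $S$. Each of $X$ and $B$ is a set of at most $Th$ rows out of at most $AThq^k$, so each has at most $(eAq^k)^{Th}$ choices. With $C_1=k(4e^2A^2)^8$ we get
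$$\big(2e^2A^2q^{3k}\big)^{Th}(k/p)^{Th/8}\le2^{-Th}\le2^{-h}.$$

The second factor pays for $J,c,u,E$. There are at most $k2^k(1+Lq)^k$ choices of $J,c,u$. To specify $E$, list $n$ positions for each color and then list $\mu$ tuples from them, allowing repetitions. This gives at most $L^{kn}n^{k\mu}$ choices. Since $q\le p$, the logarithm of the total count is
$$O\big(n\ln L+\mu\ln(n+p)\big).$$
On the other hand, $H(n,p)\ge\ln(n+p)$ and (2) give
$$TH(n,p)\ge C_2\big(\mu\ln(n+p)+n\ln L\big).$$
For large enough $C_2$, the count times the second factor of (9) is at most $2^{-n}p^{-k}/4$.

Summing $2^{-h}2^{-n}p^{-k}/4$ over $n,h\ge1$ proves the theorem. □

## 6. COMPUTING FOURIER COEFFICIENTS FROM A FIXED LIST

**THEOREM 7. (Universal List)** *For every integer $t\ge0$ there is a list $Q$ of $O(\Psi_t)$ strings, possibly with repetitions, such that every nonzero function in $\mathcal F_{2m}$ is nonzero on more than $2t$ entries. A list of this length can be sampled in polynomial time so that it has this property with probability at least $1/2$.*

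PROOF. Put
$$q=\max\big\{1,\lfloor(M/m)^{1/(25k)}\rfloor\big\},$$
and choose a prime $p$ between $C_1M/q$ and $4C_1M/q$. Then $q(p-1)\ge M$. Also $q^{25k}\le M$, so $p\ge C_1q^{24k}$.

We need two comparisons. The first is
$$H(\mu,p)\ge H(m,M)/6.\tag{10}$$
If $q=1$, this follows from $p\ge M$. If $q>1$, then $m<M$ and $p\ge\sqrt{mM}$. In that case (1) gives
$$H(m,p)\ge m\ln\big(1+\sqrt{M/m}\big)\ge\tfrac m2\ln(1+M/m)\ge H(m,M)/6.$$
The second follows from (1) and $M/m\le(2q)^{25k}$:
$$H(m,M)/m\le28k\ln(2q).\tag{11}$$

Take $T=\lceil C\Psi_t/M^k\rceil$ with $C$ large. By (10) and (11), the hypotheses of Theorems 2 and 6 hold, and $T_k>2t$. Sample a layout by Theorem 2 and draw independent uniform backgrounds. Let $Q$ list all strings (3). Its length is at most
$$ATq^k\cdot2p^k=O(TM^k)=O(\Psi_t).$$

For each fixed mask, the phases (5) are independent uniform roots, because $p$ is prime. There are fewer than $p^k$ masks. So with probability at least $1/2$ the layout is $T$-full and all the properties $\mathcal P_j$ hold for every mask. Assume this event.

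Let $f\in\mathcal F_{2m}$ be nonzero. If $f$ is constant, it is nonzero on the whole list. Otherwise take $b,E,w$ from Theorem 3, and apply $\mathcal P_j$ to the span of $w$ with the empty context. More than $2t$ rows have a nonzero probe. Each such row contributes an entry of $Q$ at which $f$ is nonzero. □

Two different members of $\mathcal F_m$ differ by a member of $\mathcal F_{2m}$. Hence only one member of $\mathcal F_m$ agrees with all but $t$ of the answers on $Q$. It can be found without further evaluations, by trying every choice of variable sets and false answers and solving a linear system. Its Fourier coefficients and linkage hypergraph follow. This decoding takes exponential time in general.

## 7. THE COMPLEXITY OF LINKAGE DETECTION

**THEOREM 8. (Detection Lower Bound)** *Suppose a deterministic adaptive algorithm distinguishes $f=0$ from every $f\in\mathcal F_m$ with a hyperedge of size $k$, despite up to $t$ false answers. Then it makes $\Omega(\Psi_t)$ evaluations when every answer is zero.*

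PROOF. Let $Q$ be the list it submits in that run. The algorithm must report $f=0$. So every function in $\mathcal F_m$ of order $k$ is nonzero on more than $t$ entries of $Q$. We use three families of such functions.

The $M^k$ needles on one set of positions have disjoint supports. Hence $|Q|\ge(t+1)M^k$.

Next, fix $m$ different sets of $k$ positions. The needles on these sets that use only nonzero symbols span a space of dimension $m(M-1)^k$. Every nonzero member lies in $\mathcal F_m$ and has order $k$. Evaluation on $Q$ is injective on this space, so
$$|Q|\ge m(M-1)^k\ge2^{-k}mM^k.\tag{12}$$
If $L<(km)^2$, then $\ln L\le2kH(m,M)$, and the proof is complete.

Assume $L\ge(km)^2$. Choose the assignment $a$ to the first $k-1$ positions that occurs least often in $Q$. Let it occur in $N\le|Q|/M^{k-1}$ entries. For each $i\ge k$, choose a symbol $b_i$ that appears at position $i$ in at most $N/M$ of those entries. Let $g_i$ be the needle requiring the prefix $a$ and $x_i=b_i$.

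Put $s=\lfloor m/2\rfloor$. The sums of $s$ distinct needles $g_i$ must all differ on these $N$ entries. Indeed, the difference of two such sums lies in $\mathcal F_m$, has order $k$, and vanishes on the rest of $Q$. The number of sums is
$$\binom{L-k+1}{s}\ge\Big(\frac{L}{km}\Big)^s\ge L^{m/6}.$$

Each sum gives a vector of $N$ nonnegative integers with total at most $\lambda N$, where $\lambda=m/M$. For $0<v<1$, the number of such vectors is at most $v^{-\lambda N}(1-v)^{-N}$. Taking $v=\lambda/(1+\lambda)$ and using (1) in both argument orders gives
$$\frac m6\ln L\le\frac NM\Big(m\ln\big(1+\tfrac Mm\big)+M\ln\big(1+\tfrac mM\big)\Big)\le\frac{2N}{M}H(m,M).$$
Therefore $|Q|\ge mM^k\ln L/(12H(m,M))$. The three bounds together give $\Omega(\Psi_t)$. □

Theorems 7 and 8 prove the main result.

**THEOREM 9. (Deterministic Complexity of Linkage Discovery)** *Fix $k\ge1$. Let $M\ge2$ and $2\le m\le\binom Lk$, and allow up to $t\ge0$ false answers. On the class $\mathcal F_m$, each of the tasks*

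1. *deciding whether there is a hyperedge of size $k$,*
2. *finding the linkage hypergraph,*
3. *computing all Fourier coefficients*

*has deterministic query complexity*
$$\Theta_k\!\left(M^k\left(t+m+\frac{m\ln L}{\ln\binom{m+M}{m}}\right)\right).$$
*This holds for both adaptive and nonadaptive algorithms.*

The lower bound also applies to randomized algorithms that never err, since it applies to every terminating run with all answers zero.

When $t=0$ and $m$ different variable sets of size $k$ are given in advance, computing $f$ takes $\Theta(mM^k)$ evaluations. The lower bound is (12), and the upper bound comes from tabulating the terms. So hiding the sets costs a bounded factor exactly when $\ln L=O\big(\ln\binom{m+M}{m}\big)$.

## 8. LINKAGE DETECTION IN POLYNOMIAL TIME

Let $t=0$. A universal list supplies a counterexample to every incomplete hypothesis. Figure 1 turns each counterexample into a new term, in the manner of exact learning of sparse polynomials [15]. Here $g$ always denotes the sum of the distinct terms $f_S$ stored so far.

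```
Discover-Linkage(Q)
  evaluate f on Q; start with no stored terms
  while some x in Q has f(x) ≠ g(x) do
    U ← {1, ..., L}
    while |U| > k do
      split U into k+1 nearly equal nonempty parts
      U ← a union U' of at most k parts with f(x^U') ≠ g(x^U')
    endwhile
    evaluate f on all strings that are zero outside U
    compute and store f_S for every S ⊆ U
  endwhile
  return the Fourier coefficients and linkage hypergraph of g
```

**Figure 1: Adaptive reconstruction from a universal list**

**THEOREM 10. (Efficient Reconstruction)** *Let $t=0$, and let $Q$ have the property in Theorem 7. For every $f\in\mathcal F_m$, the algorithm of Figure 1 is correct and makes $O(\Psi_0+m\ln L)$ evaluations. For fixed $k$ it uses a number of arithmetic operations polynomial in $L$, $M$ and $m$. If $\ln m\le M^{k-1}$, its number of evaluations has the optimal order $\Psi_0$.*

PROOF. The residual $\rho=f-g$ is the sum of the terms not yet stored. Each nonzero term lies within the variables of one original subfunction, so $\rho\in\mathcal F_m$. Thus the outer loop ends only when $\rho=0$.

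The inner loop maintains $\rho(x^U)\ne0$. For $I\subseteq[k+1]$, let $U_I$ be the union of the parts indexed by $I$. Every subfunction ignores at least one part, so
$$\sum_{I\subseteq[k+1]}(-1)^{|I|}\rho(x^{U_I})=0.$$
The summand with $I=[k+1]$ is nonzero, so another summand is nonzero too. It is found with at most $2^{k+1}$ evaluations. Each step removes at least $|U|/(2k+2)$ positions, so there are $O(\ln L)$ steps.

When the inner loop ends, $\rho(x^U)\ne0$ shows that some nonzero term $f_S$ with $S\subseteq U$ has not been stored. At most $M^k$ evaluations give all terms within $U$. Since $f$ has at most $2^km$ nonzero terms, the total is $|Q|+O(m(M^k+\ln L))$ evaluations.

The stored tables have polynomial size. Adding their Fourier transforms gives the coefficients of $f$ and hence its hypergraph.

Finally, if $\ln m\le M^{k-1}$, then (1) gives $H(m,M)\le M\ln(e(1+m/M))\le3M^k$. So $m\ln L\le3\Psi_0$. □

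## 9. CONCLUSION AND DISCUSSION

Theorem 9 answers the scalability question of [19] for deterministic algorithms, fixed order and $2\le m\le\binom Lk$. In this setting, detecting one interaction of order $k$ is as costly as computing the whole function, and adaptivity saves at most a constant factor.

The assumption $m\ge2$ is necessary. For $m=1$, a list detects every nonzero function exactly when it is a covering array of strength $k$. For $k=2$ and $L\to\infty$, such arrays need only $(1+o(1))(M/2)\log_2L$ rows [9], which is below our formula for large $M$.

Several limitations remain. The constants grow rapidly with $k$, and we make no claim of practical efficiency. We can sample a universal list but know no efficient way to construct or verify one deterministically. Polynomial-time reconstruction at the optimal order is proved only with adaptivity, $t=0$ and $\ln m\le M^{k-1}$. The model allows arbitrary false answers but does not cover small noise in every answer. The lower bound does not apply to randomized algorithms that may err.

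### 9.1 Continuous Problems

Restricting a continuous sum of $m$ subfunctions of order $k$ to a product grid with $M$ levels gives a member of $\mathcal F_m$. By (1), once $M\ge mL^{1/m}$ we have $H(m,M)\ge\ln L$. On every such grid, a fixed list of $O(mM^k)$ exact evaluations recovers the discretized function and its hypergraph. Whether the grid preserves every interaction of the continuous function is a separate question, which requires assumptions on the subfunctions.
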